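# A sharp $N^{2/3}$ law for the inhibition of contact behavior in epidemic pinning control on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Xu, Feng and Fu coupled a quenched mean-field SIS epidemic to a pinning-controlled behavioral network in which each individual inhibits contact according to its share of the synchronization error. We determine how much this inhibition can achieve. Consider any connected undirected network of $N$ nodes above the epidemic threshold, with any local dynamics and controller. The long-run average number of infected individuals falls by at most $\kappa(\alpha)N^{2/3}+31\alpha N^{1/3}$, where $\alpha\in(0,1)$ is the inhibition gain and $\kappa$ is explicit. For every fixed $\alpha$, reproduction number $R>1$ and globally Lipschitz local dynamics, we construct networks and solutions attaining this bound up to $O(N^{1/3})$. When all nodes are pinned with suitable large gains, these networks have two open sets of synchronizing solutions whose infected populations stay $\kappa(\alpha)N^{2/3}-O(N^{1/3})$ apart. Thus the global stability of the endemic equilibrium claimed for this model fails, and our bound is its optimal replacement for average prevalence. At a suitable infection rate, the exponent $2/3$ is already attained with maximum degree 10.

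*Keywords:* Epidemic model; Inhibition of contact; Pinning control; Performance limit; Complex network

## 1. Introduction

An epidemic changes the behavior of a population, and that behavior changes the epidemic. Models joining synchronization to spreading were developed in [2, 3], and their quenched mean-field versions in [4]. Yang, Xu, Feng and Fu [1] added pinning controllers driven by the infection. In their model the infection rate of individual $i$ is multiplied by $1-\alpha w_i\rho_i$, where $\rho_i$ is its infection probability and $w_i$ is its share of the squared synchronization error. Write $\lambda$ for the infection rate and $\Lambda$ for the spectral radius of the network. They obtain extinction when $\lambda\Lambda\le 1/(1+\alpha)$, and assert a globally stable endemic equilibrium when $\lambda\Lambda>1/(1-\alpha)$.

The shares $w_i$ sum to one, even as the errors tend to zero. The inhibition is therefore a fixed budget that the controllers move around the network. How many infections can this budget prevent, and how strongly can the outcome depend on the initial state?

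The closest results concern different questions. Wang et al. [5] use the same factor $1-b_i\rho_i$, with a constant $b_i>1$ at every node, and bound each $\rho_i$ by $1/b_i$. Ye et al. [6] show that a large class of local feedback laws cannot eradicate the disease. Eradication by a single input is characterized in [7], and the dependence of the endemic state on individual curing rates is studied in [8]. Standard comparison arguments [9, 10] bound the reduction by $\alpha N/(1+\alpha)$. We know of no earlier bound that is sublinear in $N$ and uniform over networks and infection rates.

The answer is governed by the constant

$$
\kappa=\kappa(\alpha)=\Big(\max_{0\le q,\sigma\le1}H_\alpha(q,\sigma)\Big)^{1/3},\qquad 
H_b(q,\sigma)=\frac{b^3q^3(1-q)^2\,\sigma(1-\sigma)^2}{(1-bq)\,\big(1-b\sigma q(1-q)\big)}. \tag{1}
$$

Taking $(q,\sigma)=(3/5,1/3)$ gives $\kappa^3\ge16\alpha^3/3125$, so $\kappa\ge0.172\alpha$. The first inequality is asymptotically an equality as $\alpha\to0$.

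This paper makes three contributions. First, on every connected undirected network above threshold, the time-averaged reduction is at most $\kappa N^{2/3}+31\alpha N^{1/3}$, however the budget is moved. The reduction at large times is at most $5\alpha N^{2/3}$. Second, the constant $\kappa$ is attained in the closed loop at every fixed reproduction number above one. This holds for globally Lipschitz local dynamics and any pinned set with gains at most $N^{2/3}$, from a suitable initial state. Finally, with all nodes pinned at high gain, the same leading term separates two open sets of synchronizing solutions that satisfy the hypotheses of [1, Theorem 3].

Section 2 gives the models and lemmas. Section 3 proves the upper bounds and their sharpness. Section 4 treats bounded-degree and directed examples, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|v\|_1=\sum_i|v_i|$. Vector inequalities and intervals are componentwise. Constants in $O(\cdot)$ may depend on $\alpha$, the reproduction number $R$ and the Lipschitz constant of the local dynamics, but not on $N$.

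## 2. Models and Preliminaries

### 2.1. Mathematical models

**A. Behavioral network.** Let $A=(a_{ij})$ and $L=(l_{ij})$ be the adjacency and Laplacian matrices of a connected simple undirected graph with $N\ge2$ nodes. The states $x_i\in\mathbb R^n$ and the target $s$ satisfy

$$
\dot x_i=f(x_i)-\sum_j l_{ij}x_j-d_i\rho_ie_i,\qquad e_i=x_i-s,\qquad \dot s=f(s), \tag{2}
$$

with gains $d_i\ge0$. Node $i$ is *pinned* if $d_i>0$.

**B. SIS dynamics with inhibition.** The infection probabilities $\rho\in[0,1]^N$ satisfy

$$
\dot\rho_i=F_i(\rho,b):=-\rho_i+\lambda(1-b_i\rho_i)(1-\rho_i)\sum_ja_{ij}\rho_j. \tag{3}
$$

Fix $\alpha\in(0,1)$. A *schedule* is a measurable function $b(t)\ge0$ with $\sum_ib_i(t)\le\alpha$.

**C. Closed loop.** The model of [1] consists of (2), (3) and

$$
b_i=\alpha w_i,\qquad w_i=\|e_i\|^2/\|e\|^2, \tag{4}
$$

where we put $w=0$ if $e=0$. Every global solution produces a schedule. This remains true for other controllers, including the two-group controller of [1].

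### 2.2. Preliminaries

We use two classical facts.

* For $b=0$, all solutions of (3) tend to zero if $\lambda\Lambda\le1$. If $\lambda\Lambda>1$, all nonzero solutions tend to the unique $p\in(0,1)^N$ with $\lambda(Ap)_i=p_i/(1-p_i)$ [9].
* The function $F_i$ is nondecreasing in $\rho_j$ for $j\ne i$ and nonincreasing in $b_i$. Hence smaller initial data and larger schedules give smaller solutions, and subsolutions stay below solutions [10].

In particular, every schedule gives extinction when $\lambda\Lambda\le1$. From now on $\lambda\Lambda>1$, and $\mathcal B=[\,p/(1+\alpha),\,p\,]$.

**Lemma 1.**

(a) *For every schedule, $\mathcal B$ is forward invariant. For every nonzero solution $\rho$ there is a solution $\tilde\rho$ in $\mathcal B$, defined for large $t$ and with the same schedule, such that $\tilde\rho(t)\le\rho(t)\le p+o(1)$.*

(b) *Every constant schedule $b$ has exactly one positive equilibrium $\rho^b$, and $\rho^b\in\mathcal B$.*

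*Proof.* We have $F(p,b)\le0$. For $0<m\le1/(1+\alpha)$,

$$
F_i(mp,b)=mp_i\Big[\frac{(1-b_imp_i)(1-mp_i)}{1-p_i}-1\Big]\ge\gamma\, mp_i,\qquad \gamma=\frac\alpha4\min_jp_j^2 .
$$

So $\mathcal B$ is invariant, and $\min\{m_0\exp(\gamma t),1/(1+\alpha)\}\,p$ is a subsolution for every $m_0>0$. A nonzero solution is positive for $t>0$, and therefore satisfies $\rho(t_0)\ge p/(1+\alpha)$ at some time $t_0$. Start $\tilde\rho$ from $p/(1+\alpha)$ at that time. Comparison with $b=0$ gives $\rho\le p+o(1)$.

For constant $b$, the compact convex invariant set $\mathcal B$ contains an equilibrium. Every positive equilibrium satisfies

$$
\lambda(A\rho)_i/\rho_i=1/\big[(1-\rho_i)(1-b_i\rho_i)\big],
$$

whose right side increases strictly with $\rho_i$. Given two such equilibria $\rho,\rho'$, compare these identities at an index maximizing $\rho_i/\rho_i'$. The maximum is at most one. Exchanging $\rho$ and $\rho'$ gives uniqueness. ∎

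**Remark 1.** This standard argument shows that the threshold is exactly $\lambda\Lambda=1$, which settles the interval left open in [1].

We write $\rho^{(k)}$ for $\rho^b$ when $b_k=\alpha$. For a solution in $\mathcal B$, put

$$
\delta_i=p_i-\rho_i\in[0,\alpha p_i],\qquad z_i=\frac{\rho_i}{p_i},\qquad c_{ij}=\lambda a_{ij}p_ip_j,\qquad c_i=\sum_jc_{ij}=\frac{p_i^2}{1-p_i}.
$$

The symmetric weights $c_{ij}$ are a rescaling of the generalized Laplacian of [8]. In the next display and in Lemmas 2 and 3, the letters $p,z,b$ denote scalars. Define

$$
U_b(p,z)=\frac{z(1-p)}{(1-pz)(1-bpz)},\qquad \psi(r)=\frac{(1-r)^2}{r}.
$$

The function $\psi$ decreases on $(0,1]$. Equation (3) becomes the first of the identities

$$
\frac{p_i^2\dot z_i}{1-\rho_i}=\sum_jc_{ij}\big[(1-b_i\rho_i)z_j-U_0(p_i,z_i)\big],\qquad z_i-U_0(p_i,z_i)=\frac{z_i\delta_i}{1-\rho_i}. \tag{5}
$$

Thus node $i$ is at rest exactly when the weighted mean of its neighbors' ratios $z_j$ equals $U_{b_i}(p_i,z_i)$.

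**Lemma 2.** *Let $p,z\in(0,1)$, $q=pz$, $c=p^2/(1-p)$ and $0<b\le\alpha$. If $r=U_b(p,z)\in[z,1]$, then for some $\sigma\in[0,1]$,*

$$
c\,\psi(r)(r-z)=H_b(q,\sigma)\le\kappa^3 .
$$

*For $b=\alpha$, the value $\kappa^3$ is attained at a triple $(p_*,z_*,r_*)$ with $z_*<r_*<1$.*

*Proof.* Put $m=z/r$ and define $\sigma$ by $m=1-b\sigma q(1-q)$. The equation $r=U_b(p,z)$ and the relation $pr=q/m$ give

$$
1-p=\frac{(1-q)(1-bq)}m,\qquad p(1-r)=\frac{bq(1-q)(1-\sigma)}m .
$$

So $z\le r\le1$ is equivalent to $0\le\sigma\le1$. Substitution in $c\,\psi(r)(r-z)=p^2(1-r)^2(1-m)/(1-p)$ gives $H_b(q,\sigma)$, which is nondecreasing in $b$.

Since $H_\alpha$ vanishes on the boundary of the square, it has an interior maximizer $(q,\sigma)$. Define $m$ and $p$ by the formulas above with $b=\alpha$, and set $z=q/p$ and $r=z/m$. This gives the required triple. ∎

The next lemma is the key step. It constructs a storage function, in the sense of Willems [11], for a single node with time-dependent inputs.

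**Lemma 3.** *For each $p\in(0,1)$ there is a continuous function $\chi_p$ on $[1/(1+\alpha),1]$, with $0\le\chi_p\le\psi$, that has the following property. For $1/(1+\alpha)\le z\le r\le1$ and $0\le b\le\alpha$, the quantity*

$$
G=\psi(r)(r-z)-\chi_p(z)\big[(1-bpz)r-U_0(p,z)\big]
$$

*satisfies*

$$
\frac{p^2}{1-p}\,G\le\frac b\alpha\,\kappa^3-\mathbf 1_{\{p\le1/7\}}\,p^3(1-z)^3. \tag{6}
$$

*Proof.* Write $q=pz$, $\delta=p-q$, $c=p^2/(1-p)$ and $U_b=U_b(p,z)$.

For $p\le1/7$ take $\chi_p=\psi$. Since $\psi(r)\le\psi(z)$ and $r\le1$,

$$
cG\le c\,\psi(z)(U_0-z+bq)=-\frac{\delta^3}{(1-p)(1-q)}+\frac{bp\delta^2}{1-p}\le-\delta^3+\frac{b\alpha^2}{294}.
$$

This proves (6), because $1/294<16/3125$.

Now let $p>1/7$. Set $\chi_p(1)=0$ and fix $z<1$. On $[z,1]$, the function $g(r)=\psi(r)(r-z)$ satisfies

$$
g(z)=g(1)=g'(1)=0,\qquad g'(z)=\psi(z),\qquad g''(r)=2-2z/r^3 .
$$

Hence $g'$ is positive and strictly decreasing on an interval $[z,r_1)$, and nonpositive on $[r_1,1]$. Every tangent at a point of $[z,r_1)$ therefore lies above $g$ on all of $[z,1]$.

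Since $U_0<z$, the number

$$
\chi^0=\max_{z\le r\le1}\frac{g(r)}{r-U_0}
$$

lies in $(0,\psi(z)]$. Any maximizer $r_0$ is interior and satisfies $g'(r_0)=\chi^0$. It is therefore unique, lies in $(z,r_1)$, and depends continuously on $z$. Let $\hat r$ be the point of $[z,r_0]$ nearest to $U_\alpha$, and define

$$
\chi=\chi_p(z)=\min\Big\{\psi(z),\ \frac{g'(\hat r)}{1-\alpha q}\Big\}.
$$

This is continuous in $z$, including at $z=1$. Also $\chi\ge\chi^0$, which gives $G\le0$ for $b=0$. Both sides of (6) are affine in $b$, so it remains to treat $b=\alpha$. In that case

$$
G=g(r)-\chi\,(1-\alpha q)(r-U_\alpha).
$$

*Case 1: $\chi=\psi(z)$ and $r\ge U_\alpha$.* As $U_\alpha(p,1)>1$, there is $z'\in[z,1)$ with $U_\alpha(p,z')=r$. The ratio $U_0(p,z)/z$ increases with $z$, so

$$
U_0(p,z)\le\frac z{z'}U_0(p,z')=\Big(\frac z{z'}-\alpha q\Big)r .
$$

Thus $(1-\alpha q)r-U_0\ge r(1-z/z')\ge0$. Using $\chi\ge\psi(r)$, we obtain

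$$
G\le\frac z{z'}\,\psi(r)(r-z').
$$

This is nonpositive if $z'\ge r$. Otherwise it is at most $\kappa^3/c$, by Lemma 2 applied to $(p,z')$.

*Case 2: $\chi<\psi(z)$ or $r<U_\alpha$.* Here $U_\alpha>z$, since $U_\alpha\le z$ would force $\hat r=z$ and hence Case 1. We have $\chi(1-\alpha q)\le g'(\hat r)$, with equality if $\chi<\psi(z)$. In both alternatives,

$$
G\le g(r)-g'(\hat r)(r-U_\alpha)\le g(\hat r)+g'(\hat r)(U_\alpha-\hat r).
$$

If $\hat r=U_\alpha$, Lemma 2 finishes the proof. Otherwise $\hat r=r_0=U_\beta$ for some $\beta\in(0,\alpha)$. Since $U_b-U_0=U_0\,bq/(1-bq)$, Lemma 2 gives

$$
cG\le c\,g(r_0)\frac{U_\alpha-U_0}{U_\beta-U_0}
=H_\beta(q,\sigma)\frac{\alpha(1-\beta q)}{\beta(1-\alpha q)}\le H_\alpha(q,\sigma)\le\kappa^3 . \qquad∎
$$

## 3. Main Results

### 3.1. Limits on the infectious disease system

By Lemma 1(a), $\|\rho-p\|_1\le\|\tilde\rho-p\|_1+o(1)$. It therefore suffices to prove the upper bounds for solutions in $\mathcal B$. Given continuous functions $\chi_i$, define

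$$
V=\sum_i\int_{z_i}^1\frac{p_i^2\chi_i(\xi)}{1-p_i\xi}\,d\xi .
$$

This function is bounded on $\mathcal B$. By (5), for almost every $t$,

$$
\dot V=\sum_{i,j}c_{ij}T_{ij},\qquad T_{ij}=-\chi_i(z_i)\big[(1-b_i\rho_i)z_j-U_0(p_i,z_i)\big]. \tag{7}
$$

Our first choice of $\chi_i$ gives a variant of the Volterra function used in [1, 12].

**Theorem 1.** *On every connected undirected network with $\lambda\Lambda>1$, for every schedule, every nonzero solution of (3) satisfies*

$$
\limsup_{t\to\infty}\|\rho(t)-p\|_1\le\sqrt{18}\,\alpha N^{2/3}<5\alpha N^{2/3}.
$$

*Proof.* Take $\chi_i(z)=\chi(z)=(1-z)/z$. By symmetry,

$$
-\sum_{i,j}c_{ij}\chi(z_i)(z_j-z_i)=\frac12\sum_{i,j}c_{ij}\big(\chi(z_j)-\chi(z_i)\big)(z_j-z_i)\le0 .
$$

Put $v_i=\delta_i/(1-\rho_i)\in[\delta_i,1)$ and $\beta_i=b_ip_i$, and note that $v_i/(1-v_i)=\delta_i/(1-p_i)$. Using (5) and $z_j\le1$ in the remaining terms of (7), we get

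$$
\dot V\le\sum_ip_iv_i\,\frac{\beta_i-v_i}{1-v_i}.
$$

If $v_i\ge\beta_i$, the $i$th term is at most $p_iv_i(\beta_i-v_i)\le p_i(\beta_i^2-v_i^2)/2$. If $v_i<\beta_i$, it is at most $p_i(\beta_i^2-v_i\delta_i)$, because

$$
\frac{\beta_i-v_i}{1-v_i}=\beta_i-\frac{1-\beta_i}{1-p_i}\,\delta_i\le\beta_i-\delta_i .
$$

With $E_i=v_i\delta_i\ge\delta_i^2$, the two cases give

$$
\dot V\le\sum_ib_i^2p_i^3-\frac12\sum_ip_iE_i\le\alpha^2-\frac12\sum_ip_iE_i. \tag{8}
$$

The $i$th summand of $V$ equals $\int_{\rho_i}^{p_i}\frac{p_i(p_i-\xi)}{\xi(1-\xi)}d\xi$, which lies between $\delta_i^2/2$ and $2E_i$. Let $\tau=N^{-1/3}/2$. If $p_i<\tau$, then $E_i\le2\alpha^2\tau^2$. Hence

$$
V\le\frac2\tau\sum_ip_iE_i+4N\alpha^2\tau^2,\qquad 
\dot V\le\alpha^2-\frac\tau4\big(V-4N\alpha^2\tau^2\big).
$$

It follows that $\limsup V\le9\alpha^2N^{1/3}$. Finally, $\|\delta\|_1\le\sqrt{2NV}$. ∎

Apply (8) to the constant solution $\rho^{(k)}$ and use $\delta_i\le\alpha p_i$. This gives $\sum_i\delta_i^3\le2\alpha^3p_k^3$, and therefore

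$$
\|p-\rho^{(k)}\|_1\le2\alpha\, p_kN^{2/3}. \tag{9}
$$

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|\rho(t)-p\|_1\,dt\le\kappa(\alpha)N^{2/3}+31\alpha N^{1/3}.
$$

*In particular, all limit points of $T^{-1}\int_0^T\|\rho\|_1dt$, over all schedules and nonzero solutions, lie in one interval of this length with right endpoint $\|p\|_1$.*

*Proof.* Take $\chi_i=\chi_{p_i}$ from Lemma 3, and let $G_i(r)$ be the quantity $G$ for $(p_i,z_i,b_i)$. If $z_i\le z_j$, then

$$
\begin{aligned}
T_{ij}&=G_i(z_j)-\psi(z_j)(z_j-z_i),\\
T_{ji}&=G_j(z_j)+\chi_j(z_j)(1-b_j\rho_j)(z_j-z_i).
\end{aligned}
$$

Since $0\le\chi_j\le\psi$, we have $T_{ij}+T_{ji}\le G_i(z_j)+G_j(z_j)$. The symmetry of $c_{ij}$ and (6) now give

$$
\dot V\le\sum_{i,j}c_{ij}\,G_i\big(\max\{z_i,z_j\}\big)\le\kappa^3-\sum_{p_i\le1/7}\delta_i^3 .
$$

Write $\langle\cdot\rangle$ for the upper limit of time averages. Integrating this inequality and (8), we obtain two bounds independent of the network:

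$$
\Big\langle\sum_{p_i\le1/7}\delta_i^3\Big\rangle\le\kappa^3,\qquad 
\Big\langle\sum_{p_i>1/7}\delta_i^2\Big\rangle\le14\alpha^2 .
$$

Let $m$ be the number of nodes with $p_i>1/7$. By Hölder's inequality and concavity,

$$
\langle\|\delta\|_1\rangle\le\kappa(N-m)^{2/3}+\alpha\sqrt{14m}
\le\kappa N^{2/3}-\frac{2\kappa m}{3N^{1/3}}+\alpha\sqrt{14m}.
$$

The last two terms sum to at most $21\alpha^2N^{1/3}/(4\kappa)\le31\alpha N^{1/3}$. ∎

### 3.2. Sharpness on the network with controllers

Fix $R>1$ and the triple $(p_*,z_*,r_*)$ of Lemma 2. Define

$$
y_0=\frac\kappa{1-r_*},\qquad y_\alpha=r_*y_0=y_0-\kappa,\qquad h=\frac{p_*}{(1-p_*)y_0},\qquad \mu=y_0-\frac{hp_*}{y_0}.
$$

For large $N$ put $\varepsilon=N^{-1/3}$. The graph $\mathcal G_N$ has three parts:

* a clique with $M=\lceil R/(h\varepsilon^2)\rceil$ nodes;
* a *bulk* of $N'=N-M-1$ nodes, forming a circulant graph of even degree $\nu$, where $|\nu-(1+\mu\varepsilon)/(h\varepsilon^2)|\le1$;
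* a *hub*, labeled 1, joined to all bulk nodes and to one clique node.

We set $\lambda=R/\Lambda$. The clique fixes the reproduction number, while the bulk is nearly critical and amplifies changes at the hub.

**Lemma 4.** *On $\mathcal G_N$, bulk nodes have $p_i=O(\varepsilon)$. If the constant schedule $b$ is supported on the hub and $b_1\ge\alpha(1-4\varepsilon)$, then*

$$
\|p-\rho^b\|_1\ge\kappa N^{2/3}-O(N^{1/3}).
$$

*Proof.* The subgraph on the hub and bulk has spectral radius at most $\nu+N'/\nu$, which is less than $M-1$ for large $N$. Adding one edge changes a spectral radius by at most one. Thus $\Lambda=M+O(1)$, and

$$
\lambda=h\varepsilon^2(1+O(\varepsilon^2)),\qquad \lambda\nu=1+\mu\varepsilon+O(\varepsilon^2),\qquad \lambda N'=h\varepsilon^{-1}(1+O(\varepsilon)).
$$

For $\beta\in\{0,\alpha\}$, let $Q_\beta:[0,\infty)\to[0,1)$ be the inverse of $q\mapsto q/[(1-q)(1-\beta q)]$. It is increasing, while $Q_\beta(\xi)/\xi$ is decreasing and at most one. Therefore

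$$
\Phi_\beta(y)=y-\mu-hQ_\beta(hy)/y
$$

satisfies $\Phi_\beta'\ge1$. By construction $Q_0(hy_0)=p_*$ and $Q_\alpha(hy_\alpha)=p_*z_*$. Hence $\Phi_0(y_0)=0$, and Lemma 2 gives

$$
\Phi_\alpha(y_\alpha)=-\kappa+\frac{p_*^2}{(1-p_*)y_0^2}\Big(1-\frac{z_*}{r_*}\Big)=-\kappa+\frac{\kappa^3}{\kappa^2}=0 .
$$

Consider the equilibrium $p$ with $\beta=0$, or $\rho^b$ with $\beta=\alpha$. By uniqueness and rotational symmetry, it has a common value $\varepsilon y$ on the bulk. Let $\rho_1$ be its value at the hub. The bulk and hub equations read

$$
\frac y{1-\varepsilon y}=\mu+O(\varepsilon)+\big(h+O(\varepsilon^2)\big)\frac{\rho_1}y,\qquad 
\rho_1=(1+O(\varepsilon))\,Q_\beta(hy)+\zeta,
$$

where $0\le\zeta=O(\varepsilon^2)$ accounts for the edge to the clique. The first equation and $\rho_1\le1$ give $y=O(1)$. Substitution then gives

$$
\Phi_\beta(y)=O(\varepsilon)+\zeta'/y,\qquad 0\le\zeta'=O(\varepsilon^2).
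$$

Since $\Phi_\beta'\ge1$, we first get $y\ge y_\beta-O(\varepsilon)$, and then $y=y_\beta+O(\varepsilon)$.

The bulk thus contributes $N'\varepsilon(\kappa+O(\varepsilon))=\kappa N^{2/3}+O(N^{1/3})$ to $\|p-\rho^b\|_1$. ∎

It remains to realize such schedules through the feedback (4). If $f$ is globally Lipschitz, then $\|\dot e\|\le C\|e\|$ for a constant $C$. A solution with $e(0)\ne0$ is therefore global, never reaches $e=0$, and depends continuously on its initial data.

#### A. Pinning an arbitrary set of individuals

**Theorem 3.** *Fix $\alpha\in(0,1)$, $R>1$ and a globally Lipschitz $f$. For all large $N$, every target $s$ and all gains $0\le d_i\le N^{2/3}$, the closed loop on $\mathcal G_N$ has a solution with $0<\rho(t)\le p$ and*

$$
\|p-\rho(t)\|_1\ge\kappa N^{2/3}-O(N^{1/3})\qquad\text{for all }t\ge0 .
$$

*Proof.* The Laplacian of the star joining the hub to the bulk has eigenvalue $N'+1$, with unit eigenvector

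$$
\omega=\frac{N'\mathbf 1_{\rm hub}-\mathbf 1_{\rm bulk}}{\sqrt{N'(N'+1)}}.
$$

Its other eigenvalues are 0 and 1. The remaining edges form a graph of maximum degree $O(\varepsilon^{-2})$. With $\Pi=\omega\omega^T\otimes I_n$, it follows that

$$
\dot e=-(N'+1)\Pi e+\zeta,\qquad \|\zeta\|=O(\varepsilon^{-2})\|e\| .
$$

Put $a=\|\Pi e\|$ and $a'=\|e-\Pi e\|$. On the boundary of the cone $\{e\ne0:\ a'\le\sqrt\varepsilon\,a\}$,

$$
\frac d{dt}\ln\frac{a'}a\ge N'-O(\varepsilon^{-5/2})>0 .
$$

We apply Ważewski's retraction argument [13]. Let $b$ be supported on the hub with $b_1=\alpha(1-4\varepsilon)$. Fix $\rho(0)=\rho^b$ and fix $\Pi e(0)$ of norm one. Let $e(0)-\Pi e(0)$ range over the closed ball of radius $\sqrt\varepsilon$ in $\ker\Pi$.

Suppose that all these solutions reach the boundary of the cone. By transversality, the first hitting time is continuous in the initial point. The value of $(e-\Pi e)/a$ at that time then defines a retraction of the ball onto its boundary, which is impossible. So some solution stays in the cone forever.

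For this solution, the part of $e$ outside the hub has norm at most $a/\sqrt{N'+1}+a'\le2\sqrt\varepsilon\,\|e\|$. Hence $w_1(t)\ge1-4\varepsilon$, and comparison gives $\rho(t)\le\rho^b$. Lemma 4 completes the proof. ∎

#### B. Pinning all individuals

Theorem 3 uses a special initial state. With large gains, the effect occurs on open sets and is accompanied by synchronization.

**Theorem 4.** *Consider any connected undirected network with $\lambda\Lambda>1$. Let $f$ have global Lipschitz constant $\ell$, and let $\eta>0$. Take $d_i=K/p_i$ with $K$ sufficiently large. Then for every node $k$ there is a nonempty open set of initial data on which $e(t)\to0$ exponentially and*

$$
\|\rho(t)-\rho^{(k)}\|_1\le\eta\qquad\text{for all }t\ge0.
$$

*On $\mathcal G_N$, with $\eta=1$, two of these sets have the property that solutions $\rho,\rho'$ starting in them satisfy*

$$
\|\rho'(t)\|_1-\|\rho(t)\|_1\ge\kappa N^{2/3}-O(N^{1/3})\qquad\text{for all }t\ge0.
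$$

*Proof.* We first show that at $\rho^{(k)}$ the ratio $z_i$ is minimal only at $i=k$. Since $\rho^{(k)}\le p$ and $\rho^{(k)}\ne p$, the minimum is less than one. If it were attained at $i\ne k$, then (5) would give

$$
0\ge c_i\big(z_i-U_0(p_i,z_i)\big)>0 .
$$

In particular, the $N$ vectors $\rho^{(k)}$ are distinct.

Choose a small box $\mathcal B_k=[(1-\theta)\rho^{(k)},(1+\theta)\rho^{(k)}]\subset(0,1)^N$ and $\gamma>0$ such that, throughout the box,

$$
\|\rho-\rho^{(k)}\|_1\le\eta,\qquad z_k\ge\tfrac13,\qquad z_i-z_k\ge\gamma\quad(i\ne k).
$$

When $b_k=\alpha$, every component of $F(m\rho^{(k)},b)$ is positive for $m=1-\theta$ and negative for $m=1+\theta$. By monotonicity, $F$ points strictly inward on each face of $\mathcal B_k$. By compactness, this remains true whenever $w_k\ge1-\vartheta$, for some $\vartheta\in(0,1)$ independent of $K$.

The error equation is $\dot e_i=-Kz_ie_i+\zeta_i$, with $\|\zeta\|\le C_0\|e\|$ and $C_0=\ell+\|L\|$. For $\rho\in\mathcal B_k$,

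$$
\dot w_k\ge2Kw_k\sum_i(z_i-z_k)w_i-4C_0\ge2K\gamma\, w_k(1-w_k)-4C_0 .
$$

For large $K$ this is positive at $w_k=1-\vartheta$. Hence $\{\rho\in\mathcal B_k,\ e\ne0,\ w_k\ge1-\vartheta\}$ is forward invariant, and it has nonempty interior. On this set $\frac d{dt}\|e\|\le(C_0-K/3)\|e\|$, which gives exponential synchronization.

On $\mathcal G_N$, take $k$ to be the hub for $\rho$ and a bulk node for $\rho'$. Lemma 4 and (9) give the stated gap. ∎

**Remark 2.** Theorem 4 disproves the global stability assertion in [1, Theorem 3]. Take $\lambda\Lambda>1/(1-\alpha)$ and a differentiable, globally Lipschitz $f$. Then $f$ is in the QUAD class of [1] with $P=I$, $\Delta=(\ell+1)I$ and dissipation constant 1. For large $K$, condition (19) of [1] holds for every candidate equilibrium in $\mathcal B$. Nevertheless, for small $\eta$ there are $N$ trapping regions with disjoint ranges of infection. The computation in [1] uses the equilibrium relation with the time-dependent inhibition factor inside it, which amounts to treating that factor as constant.

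## 4. Examples

The following analytical examples show that large degrees are not needed for the exponent $2/3$, whereas symmetric contacts are needed for the upper bounds.

**Example 1 (bounded degree).** *There are arbitrarily large connected graphs of maximum degree 10, each with an infection rate above threshold and a node $1$, such that $\|p-\rho^{(1)}\|_1\ge c\,\alpha N^{2/3}$ for all $\alpha\in(0,1)$.* In this example $c$, $C$ and the constants in $\asymp$ are positive and absolute.

*Proof.* For $m\ge1$, let $J$ be the least integer greater than $m$ with $6^m4^{J-m}\ge8^m$. Build a tree of depth $J$ with root 1. The root has 10 children. Nodes at levels $1,\dots,m-1$ have 6 children, those at level $m$ have 3, and those at levels $m+1,\dots,J-1$ have 4. Join the leaves by a 4-regular graph. Then $N\asymp8^m$.

Put $\phi_i=2^{-\min\{l,m\}}$ for a node $i$ at level $l$. Direct calculation gives

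$$
A\phi=5\phi,\qquad \sum_i\phi_i^3\le C,\qquad \sum_i\phi_i\ge cN^{2/3}.
$$

Moreover, the sum of $\phi_i\phi_j$ over the edges between levels $l$ and $l+1$ is at least $(3/2)^l$.

We need one estimate. Suppose $y$ is constant on levels and

$$
\sum_j\pi_{ij}(y_j-y_i)=\sigma_i,
$$

where $\pi$ is symmetric, supported on the edges, and at least $\gamma\phi_i\phi_j$ on each edge, for some $\gamma>0$. Then $\sum_i\sigma_i=0$. Summing the equations over levels $0,\dots,l$ bounds the jump of $y$ to the next level by $\gamma^{-1}(2/3)^l\sum_i\sigma_i^+$. Thus

$$
\max y-\min y\le3\gamma^{-1}\sum_i\sigma_i^+ . \tag{10}
$$

For schedules supported on the root, (3) preserves vectors that are constant on levels. Convergence to $p$ and the proof of Lemma 1(b) show that both $p$ and $\rho^{(1)}$ are such vectors.

Fix a small $\theta\le1/2$. The vector $p$ varies continuously from $0$ to $\mathbf 1$ as $\lambda$ runs from $1/5$ to infinity. Choose $\lambda$ with $\max_ip_i/\phi_i=\theta$. For $y_i=p_i/\phi_i$,

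$$
\lambda\sum_ja_{ij}\phi_i\phi_j(y_j-y_i)=\phi_ip_i\Big(\frac1{1-p_i}-5\lambda\Big)\le2\theta^2\phi_i^3 .
$$

By (10), $\max y-\min y\le C\theta^2$. For small $\theta$, therefore, $\theta\phi/2\le p\le\theta\phi$.

At $\rho=\rho^{(1)}$, equation (5) gives

$$
\sum_jc_{ij}(z_j-z_i)=S\,\mathbf 1_{\{i=1\}}-\frac{p_i^3z_i(1-z_i)}{(1-p_i)(1-\rho_i)},\qquad 
S=\frac{\alpha p_1^3z_1^2}{(1-\rho_1)(1-\alpha\rho_1)}\asymp\alpha\theta^3 .
$$

Summing over $i$ gives $\max_i(1-z_i)\ge c\alpha$. By (10), $\max z-\min z\le CS/\theta^2\le C\alpha\theta$. For a small absolute $\theta$, every node thus has $1-z_i\ge c\alpha/2$. Multiplying by $p_i$ and summing proves the claim. ∎

Leaves have $p_k=O(N^{-1/3})$. By (9) and Theorem 4, these graphs also support two synchronizing regimes whose infected populations differ by order $\alpha N^{2/3}$.

**Example 2 (directed contacts).** Let nodes $2,\dots,N$ form a directed cycle. Let node 1 infect all of them and be infected only by node 2. This network is strongly connected and is above threshold for $\lambda=1$. Lemma 1 still applies, since its proof does not use symmetry.

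With inhibition $\beta\in\{0,\alpha\}$ at node 1, the equilibrium has a common value $y$ on the cycle, and

$$
\rho_1=Q_\beta(y),\qquad y=Q_0(\rho_1+y).
$$

These equations do not involve $N$, and their positive solutions have different $y$ for the two values of $\beta$. The reduction is therefore of order $N$.

## 5. Conclusions

On connected undirected networks of $N$ nodes, the normalized inhibition of [1] lowers the long-run average infected population by at most $\kappa(\alpha)N^{2/3}+O(N^{1/3})$. This is attained at every fixed reproduction number above one. The same quantity is the largest possible dependence of that average on the nonzero initial infection and the initial behavior. Hence the endemic state need not be globally stable, but the average infected fraction is determined to within $(\kappa(\alpha)+o(1))N^{-1/3}$, and no controller can change it by more. We have determined the order of the largest instantaneous reduction at large times, but its best constant remains open.
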